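\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propos}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\GCV}{GCV}

\title{Clustering of solutions and oracle inequalities for parameter choice in component-wise multi-penalty regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-penalty regularization is usually assessed at the best parameter values, which only an oracle knows. We study whether this performance can be reached from the data when the solution is split into components and each component carries its own penalty. The data are finite-dimensional, the noise is independent and sub-Gaussian with known variance $\sigma^2$, and errors are measured on the fitted data.

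For $r$ arbitrary quadratic penalties, which need not commute, we bound the entropy of the set of regularization operators in terms of $r$ and their effective dimension alone. As a consequence, minimizing the unbiased predictive risk estimate over all parameters gives, with high probability, an error of at most $e_*+C\sigma\sqrt{r\log(2r+e_*^2/\sigma^2)}$, where $e_*$ is the error of the oracle. Neither the dimension nor the spectra of the operators enter. This extends the one-parameter theorems of Li and Kneip. For $r\ge2$ and oracle risks of order at least $r^2\sigma^2$, no parameter choice rule has a smaller worst-case excess risk, up to a constant. In contrast, no dimension-free bound holds when two penalties act on the same component.

A sparse component, computed with any non-convex $\ell_p$-penalty, can be added at the usual price for an unknown support. For Gaussian noise and convex powers of arbitrary norms we prove a weaker inequality. Its remainder is logarithmic in the dimension and in a known bound on the signal-to-noise ratio, plus a small multiple of the degrees of freedom.
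\end{abstract}

\section{Introduction}

A measured signal is often a superposition of contributions of different regularity. It is then natural to give each of them its own penalty and its own regularization parameter. Naumova and Peter \cite{NP14} showed numerically that such a scheme improves on one-parameter regularization when both are run with their best parameters, selected with knowledge of the true solution. They also observed that the computed solutions cluster, and used this to suggest how parameters should be chosen. Two questions remain. How large can the set of regularized solutions be? And can the data alone match the best parameters, or is part of the improvement due to the oracle having more candidates?

To state the problem, let
\[
y=f+\sigma\xi\in\RR^m,
\]
where $f$ is arbitrary, $\sigma>0$, and the entries of $\xi$ are independent, centered and sub-Gaussian, with variance one. Noise that is folded through the measurement operator, as in $f=T(u^\dag+v^\dag)$, is regarded as part of $f$. Let $T:\ell_2(\Lambda)\to\RR^m$ and $T_j:\mathcal K_j\to\RR^m$ be bounded operators on Hilbert spaces, and consider
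\begin{equation}\label{eq:J}
J(u,v_1,\dots,v_r)=\Big\|Tu+\sum_{j=1}^rT_jv_j-y\Big\|^2+\alpha\|u\|_{\ell_p}^p+\sum_{j=1}^r\beta_j\|v_j\|^2,\qquad 0\le p\le1 .
\end{equation}
For $r=1$, $T_1=T$ and $0<p<1$ this is the functional recommended in \cite{NP14}. Without $u$ it is the component-wise Tikhonov scheme of \cite{NP13}, which also underlies additive spline models and ridge regression with several kernels. We call $F=Tu+\sum_jT_jv_j$ the \emph{fit} and $L=\|F-f\|^2$ its \emph{loss}.

A diagonal example shows what is at stake. Let $m\ge16$, $B=4m$ and $D=\diag(B,B^2,\dots,B^m)$. We first put two penalties on the \emph{same} variable:
\begin{equation}\label{eq:sum}
\|w-y\|^2+\beta_1\langle w,Dw\rangle+\beta_2\langle w,D^{-1}w\rangle .
\end{equation}
The minimizer essentially keeps an interval of coordinates of $y$, and this interval can be any single coordinate. Appendix~\ref{app} gives signals on which the best parameters have expected loss at most $2\sigma^2$, whereas every estimator has expected loss at least $\frac18\sigma^2\log m$ on one of them. Now let the same two penalties act on \emph{separate} components, as in \eqref{eq:J}. The fit then keeps an initial and a final segment of coordinates, and only $O(t^2)$ such patterns have at most $t$ elements. We draw three lessons:
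\begin{enumerate}
\item With two parameters, an oracle can beat every data-driven method by an unbounded factor.
\item The cause is the number of essentially different solutions of low complexity.
\item Component-wise penalization limits this number, at least for diagonal operators.
\end{enumerate}

We prove that the last observation holds for all operators, and we determine its statistical consequences.
\begin{itemize}
\item The linear maps $y\mapsto F$ of the quadratic scheme whose squared Frobenius norm is at most $t\ge1$ can be covered by $(2rt/\delta)^{Cr}$ balls of radius $\delta\le 1$ (Theorem~\ref{thm:entropy}).
\item For the quadratic scheme, let $\hat L$ be the loss at the minimizer of the unbiased predictive risk estimate, and let $L_*$ be the smallest loss over all parameters for the same data. Our main result, Theorem~\ref{thm:main}, shows that for $x\ge1$, with probability at least $1-e^{-x}$,
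\begin{equation}\label{eq:intro}
\sqrt{\hat L}\le\sqrt{L_*}+C\sigma\sqrt{r\log(2r+L_*/\sigma^2)+x}.
\end{equation}
Here $C$ depends only on the sub-Gaussian constant of the noise. A penalized version covers \eqref{eq:J} for all $p\in[0,1]$, with an additional term for the support of $u$.
\item Let $r\ge2$ and $t\ge Cr^2$. Over all quadratic problems with oracle risk at most $t\sigma^2$, the best possible worst-case excess risk of a parameter choice rule has order $\sigma^2\sqrt{tr\log t}$, and the rule above attains it (Theorem~\ref{thm:lower}).
\item For Gaussian noise, a known bound on $\|f\|$, and penalties that are convex powers of norms, a weaker inequality holds. It involves $\log m$ and the degrees of freedom (Theorem~\ref{thm:convex}). This includes the $\ell_1$--$\ell_q$ functionals of \cite{NP14} in finite dimensions, for $2\le q\le\infty$.
\end{itemize}
All statistical statements concern the fit. We claim nothing about the individual components, which are not identifiable without further assumptions. The combination of $p<1$ with an $\ell_q$-penalty, $q>2$, is not covered.

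In regularization theory, several parameters have been chosen by discrepancy, balancing and quasi-optimality principles \cite{LP11,IJT11,FNP14}, with error bounds under smoothness assumptions. For the $\ell_1$--$\ell_2$ functional, admissible parameters for support recovery are described in \cite{GN16}, regions of constant support are computed in \cite{GKN17}, and risk bounds are proved in \cite{CHL17}. Algorithms for the non-convex case are studied in \cite{KMN19}.

The closest results come from statistics. The rule we analyze is due to Mallows \cite{Ma73}, and its variant for unknown noise level is generalized cross-validation \cite{CW79}. For \emph{one} quadratic penalty, Li \cite{Li86} proved asymptotic optimality, and Kneip \cite{Kn94} proved a dimension-free bound of the type \eqref{eq:intro} without the logarithm. Bellec and Yang \cite{BY20} obtained an excess risk $O(\sigma^2)$ by aggregation, and also treated finite unions of one-parameter families. These arguments use that the smoothing matrices commute and are totally ordered. Both properties fail for $r\ge2$, although the same criteria have long been used there in practice \cite{GW91,Wo00}. General selection theorems \cite{AB09,BGH14} involve the size of a parameter grid or the complexity of a family of approximating subspaces. To our knowledge, no bound independent of both the dimension and the spectra was known for several non-commuting penalties.

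Several of our tools are borrowed. The passage from sign patterns to covering numbers follows Dudley \cite{Du78}; see \cite{YC04} for the entropy of semi-algebraic sets. Sign patterns have been used for parametrized learning problems and for parameter tuning in \cite{GJ95,BKST22}, with bounds that depend on the dimension. The weights on supports are those of Birg\'e and Massart \cite{BM01}. The main new step is that, under component-wise penalization, the relevant algebraic degree is controlled by the effective dimension instead of $m$.

Section~\ref{sec:cluster} contains the entropy estimate, and Section~\ref{sec:oracle} the oracle inequalities. In Section~\ref{sec:sharp} we prove the lower bound, reduce the search to a finite grid, and summarize the resulting procedure.

\section{Clustering of solutions: a new entropy estimate}\label{sec:cluster}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. A $\delta$-net of a set is a subset which comes within distance $\delta$ of each of its points. We assume $\EE\exp(\xi_i^2/\kappa^2)\le2$ for some $\kappa$. The letters $c,C,C_0,\dots$ denote positive constants depending at most on $\kappa$.

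Put $\theta_j=1/\beta_j$ and $K_j=T_jT_j^*$. Thus $K_1,\dots,K_r$ are arbitrary positive semidefinite matrices. For $\theta\in[0,\infty)^r$ let
\[
G_\theta=\Big(I+\sum_j\theta_jK_j\Big)^{-1},\qquad S_\theta=I-G_\theta .
\]
For fixed $u$, the functional \eqref{eq:J} is minimized by $v_j=\theta_jT_j^*G_\theta(y-Tu)$. The fit and the loss are then
\[
F(u,\theta)=Tu+S_\theta(y-Tu),\qquad L(u,\theta)=\|F(u,\theta)-f\|^2 .
\]
A \emph{candidate} is a pair $(u,\theta)$ in which $u$ has finite support. When $u=0$ we omit it from the notation. We call $\|S_\theta\|_F^2$ the effective dimension, and set
\[
\Theta_t=\{\theta\in[0,\infty)^r:\ \|S_\theta\|_F^2\le t\}.
\]

\subsection{Preliminary lemma}

We use Warren's theorem \cite{Wa68}: if $\ell\ge r$, then $\ell$ real polynomials in $r$ variables, of degree at most $D\ge1$, realize at most $(4eD\ell/r)^r$ sign vectors in $\{-1,1\}^\ell$.

\begin{lemma}\label{lem:rational}
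Let $\Phi=P/Q$ map a set $\Omega\subset\RR^r$ into the centered ball of radius $\rho$ of a Euclidean space. Suppose that $Q$ and the coordinates of $P$ are polynomials of degree at most $D\ge1$, and that $Q>0$ on $\Omega$. For $0<\delta\le\rho$, every $\delta$-separated subset of $\Phi(\Omega)$ has at most $(CD\rho/\delta)^{2r}$ elements.
\end{lemma}

\begin{proof}
Take $M\ge2$ such points, and lift each point $a$ to $(a,\rho)$. The sine of the angle between two lifted points is at least $\rho\|a-a'\|/(2\rho^2)\ge\delta/(2\rho)$. Hence a uniformly random hyperplane through the origin separates them with probability at least $\delta/(2\pi\rho)$. By a union bound there are
\[
\ell=r+\lceil(4\pi\rho/\delta)\log M\rceil
\]
hyperplanes which contain none of the points and together separate all pairs. The side on which $(\Phi(\theta),\rho)$ lies is the sign of a linear form in $(P(\theta),\rho Q(\theta))$. Warren's theorem gives
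\[
M^{1/r}\le4eD\big(2+(4\pi\rho/\delta)\log M^{1/r}\big)\le C\,(D\rho/\delta)\,M^{1/(2r)}. \qedhere
\]
\end{proof}

\subsection{Covering the regularization operators}

The map $\theta\mapsto S_\theta$ is rational of degree up to $m$, so a direct use of Lemma~\ref{lem:rational} leaves a factor $\log m$. There is a second difficulty: a net for $S_\theta$ does not control the bias $G_\theta f$ when $\|f\|$ is large. The next theorem removes the dimension and also covers the direction of the bias.

\begin{theorem}\label{thm:entropy}
Let $n,t\ge1$ and $0<\delta\le1$. Let $V\subset\RR^m$ be a subspace of dimension at most $n$, and let $\Pi_\theta$ be the orthogonal projection onto $G_\theta V$. Then the set $\{(S_\theta,\Pi_\theta):\theta\in\Theta_t\}$ has a $\delta$-net in the Frobenius norm with at most $(2rnt/\delta)^{Cr}$ elements, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
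\emph{Splitting the penalties.} Let $\bar\theta_j=\sup\{\theta_j:\theta\in\Theta_t\}\in(0,\infty]$. Since $\theta_jK_j\preceq\sum_i\theta_iK_i$, monotonicity of eigenvalues gives
\[
\sum_\lambda\Big(\frac{\theta_j\lambda}{1+\theta_j\lambda}\Big)^2\le\|S_\theta\|_F^2\le t\qquad(\theta\in\Theta_t),
\]
where $\lambda$ runs over the eigenvalues of $K_j$. This is where component-wise penalization is used. The bound persists in the limit $\theta_j\to\bar\theta_j$.

Split $K_j=A_j+B_j$ spectrally, with $A_j$ carrying the eigenvalues $\lambda>1/\bar\theta_j$. Each of these contributes at least $1/4$ to the limiting sum. Each of the others satisfies $\bar\theta_j\lambda\le2\bar\theta_j\lambda/(1+\bar\theta_j\lambda)$. Therefore
\[
\rank A_j\le4t,\qquad \|\bar\theta_jB_j\|_F\le2\sqrt t .
\]
If $\bar\theta_j=\infty$, then $B_j=0$, and this index is left out of the rounding below.

\emph{Freezing the small parts.} Let $\eta=\delta/8$ and $\ell=\lceil2r\sqrt t/\eta\rceil$. Round each $\theta_j$ down to a multiple $\theta_j'$ of $\bar\theta_j/\ell$. This divides $\Theta_t$ into at most $(\ell+1)^r$ cells. On each cell $E=\sum_j\theta_j'B_j\succeq0$ is constant, and $H=\sum_j\theta_jB_j-E$ satisfies $\|H\|_F\le\eta$. Put
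\[
\tilde G_\theta=\Big(I+E+\sum_j\theta_jA_j\Big)^{-1},\qquad\tilde S_\theta=I-\tilde G_\theta,
\]
and let $\tilde\Pi_\theta$ be the orthogonal projection onto $\tilde G_\theta V$.

The resolvent identity reads $\tilde G_\theta=(I+\tilde G_\theta H)G_\theta$. It gives $\|S_\theta-\tilde S_\theta\|_F\le\eta$. It also gives $(I-\tilde\Pi_\theta)(I+\tilde G_\theta H)\Pi_\theta=0$. As the two projections have equal rank,
\[
\|\Pi_\theta-\tilde\Pi_\theta\|_F^2=2\|(I-\tilde\Pi_\theta)\Pi_\theta\|_F^2\le2\eta^2 .
\]
So $(S_\theta,\Pi_\theta)$ is within $\delta/4$ of $\Phi(\theta)=(\tilde S_\theta,\tilde\Pi_\theta)$, and $\|\Phi(\theta)\|_F\le3\sqrt{nt}$.

\emph{Counting degrees.} Fix a cell. By multilinearity in the columns, each minor of $I+E+\sum_j\theta_jA_j$ has degree at most $\rank A_j$ in $\theta_j$. Its total degree is therefore at most $4rt$. By Cramer's rule $\tilde G_\theta=P(\theta)/Q(\theta)$, where $Q>0$ and all degrees are at most $4rt$.

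If $V=\{0\}$, then $\tilde\Pi_\theta=0$. Otherwise let the columns of $X$ be a basis of $V$, and put $Y=P(\theta)X$. Then
\[
\tilde\Pi_\theta=\frac{Y\adj(Y^*Y)\,Y^*}{\det(Y^*Y)} .
\]
In both cases $\Phi$ satisfies the assumptions of Lemma~\ref{lem:rational} with $D=4rt(2n+1)$.

A $\delta$-separated family of pairs $(S_\theta,\Pi_\theta)$ yields a $\delta/2$-separated family of values of $\Phi$ on each cell. Its size is thus at most
\[
(\ell+1)^r\big(Cr(nt)^{3/2}/\delta\big)^{2r}\le(2rnt/\delta)^{Cr}.
\]
A maximal such family is the required net.
\end{proof}

\section{Optimality of the data-driven parameter choice}\label{sec:oracle}

\subsection{Quadratic penalties and a sparse component}

The unbiased predictive risk estimate is, up to an additive constant,
\[
U(u,\theta)=\|y-F(u,\theta)\|^2+2\sigma^2\tr S_\theta .
\]
To account for the sparse component, fix weights on the finite sets $\Gamma\subset\Lambda$ such that
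\[
\omega(\emptyset)=0,\qquad\omega(\Gamma)\ge\#\Gamma,\qquad\sum_\Gamma e^{-\omega(\Gamma)}\le2,
\]
and write $\omega(u)=\omega(\supp u)$. If $\#\Lambda=N$, one may take $\omega(\Gamma)=k\log(e^2N/k)$ with $k=\#\Gamma$. If $\Lambda=\{1,2,\dots\}$, one may take $\omega(\Gamma)=\sum_{\lambda\in\Gamma}\log(e\lambda^2)$. For $0<\varepsilon\le1$ we set
\[
U_\varepsilon(u,\theta)=U(u,\theta)+C_0\,\sigma^2\omega(u)/\varepsilon,
\]
where $C_0$ is the constant in \eqref{eq:rel} below.

\begin{theorem}\label{thm:main}
Let $x\ge1$. With probability at least $1-e^{-x}$ the following statements hold simultaneously.

\emph{(a)} For all $\hat\theta,\theta\in[0,\infty)^r$ with $U(\hat\theta)\le U(\theta)+\sigma^2$,
\[
\sqrt{L(\hat\theta)}\le\sqrt{L(\theta)}+C\sigma\sqrt{r\log\big(2r+L(\theta)/\sigma^2\big)+x}.
\]

\emph{(b)} For all $0<\varepsilon\le1$ and all candidates with $U_\varepsilon(\hat u,\hat\theta)\le U_\varepsilon(u,\theta)+\sigma^2$,
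\[
L(\hat u,\hat\theta)\le(1+\varepsilon)L(u,\theta)+\frac{C\sigma^2}{\varepsilon}\Big(r\log\frac{2r}\varepsilon+\omega(u)+x\Big).
\]
\end{theorem}

\begin{remark}
The statement is uniform, so the candidates may depend on the data in any way. For instance, one may minimize $U_\varepsilon$ over the fixed points of the alternating algorithm of \cite{NP14} with $q=2$, for all $\alpha,\beta$, all $p\in[0,1]$ and all starting values at once. No global minimization of $J$ is needed. For $k$-sparse vectors in $\RR^N$, the term $\sigma^2\omega(u)$ has the order of the minimax risk \cite{BM01}, so it cannot be dropped for general sets of candidates.
\end{remark}

We prepare the proof with a lemma and a proposition. For a symmetric matrix $A$ let $Z(A)=\langle\xi,A\xi\rangle-\tr A$. The Hanson--Wright inequality \cite{RV13} states that, for $z\ge0$,
\begin{equation}\label{eq:HW}
|Z(A)|\le C\big(\|A\|_F\sqrt z+\|A\|z\big)\quad\text{with probability at least }1-2e^{-z}.
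\end{equation}
The lemma is the usual chaining of this bound.

\begin{lemma}\label{lem:chain}
Let $h,x\ge1$, and let $\mathcal A$ be a set of symmetric matrices with $\|A\|\le1$. Suppose that for each $i\ge0$ it has a $2^{-i}$-net in the Frobenius norm with at most $e^{(i+1)h}$ elements. Then, with probability at least $1-e^{-x}$,
\[
|Z(A)|\le C\big(\|A\|_F\sqrt{h+x}+h+x\big)\qquad\text{for all }A\in\mathcal A .
\]
\end{lemma}

\begin{proof}
Let $A_i$ be a point of the $i$th net nearest to $A$, so that $Z(A)=Z(A_0)+\sum_{i\ge1}Z(A_i-A_{i-1})$. At most $e^{(2i+1)h}$ matrices occur at level $i\ge0$. Apply \eqref{eq:HW} to each of them with $z=(2i+1)h+x+i+2$. The total failure probability is less than $e^{-x}$. We have $\|A_0\|\le1$ and $\|A_0\|_F\le\|A\|_F+1$, while both norms of $A_i-A_{i-1}$ are at most $3\cdot2^{-i}$. Summation over $i$ gives the claim.
\end{proof}

For a candidate $(u,\theta)$ define
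\[
R(u,\theta)=\|G_\theta(f-Tu)\|^2+\sigma^2\|S_\theta\|_F^2,\qquad
z(u,\theta)=r\log\big(2r+L(u,\theta)/\sigma^2\big)+\omega(u)+x .
\]
If the candidate is deterministic, then $R=\EE L$.

\begin{propos}\label{prop:uniform}
Let $x\ge1$. With probability at least $1-e^{-x}$, every candidate satisfies
\begin{align}
R&\le4L+C\sigma^2z,\label{eq:RL}\\
\big|U-\sigma^2\|\xi\|^2-L\big|&\le C\big(\sigma\sqrt{Lz}+\sigma^2z\big).\label{eq:UL}
\end{align}
\end{propos}

\begin{proof}
By scaling we assume $\sigma=1$. Fix a finite set $\Gamma\subset\Lambda$ and an integer $a\ge0$. Put
\[
t=2^a,\qquad n=\#\Gamma+1,\qquad V=\operatorname{span}\big(\{f\}\cup\{Te_\lambda:\lambda\in\Gamma\}\big).
\]
Let $\mathcal A$ consist of the matrices $S_\theta$, $S_\theta^2$, $\Pi_\theta$ and $S_\theta\Pi_\theta S_\theta$ with $\theta\in\Theta_t$. They have operator norm at most one, and they are $3$-Lipschitz functions of $(S_\theta,\Pi_\theta)$ in the Frobenius norm. By Theorem~\ref{thm:entropy}, Lemma~\ref{lem:chain} applies with $h=Cr\log(2rnt)$. We use it with $x+\omega(\Gamma)+a+2$ in place of $x$. Summed over $\Gamma$ and $a$, the failure probabilities are less than $e^{-x}$. From now on we work on the event where all these estimates hold.

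Given $(u,\theta)$, let $\Gamma=\supp u$ and $s=\|S_\theta\|_F^2$, and let $a\ge0$ be minimal with $2^a\ge s$. Since $r\log n\le r\log r+n$ and $n\le\omega(u)+1$, both $n$ and $h+x+\omega(\Gamma)+a+2$ are at most $Cw$, where
\[
w=r\log(2r+s)+\omega(u)+x .
\]
We drop the subscript $\theta$. The matrices $\Pi$ and $S\Pi S$ have trace and squared Frobenius norm at most $n$, and $\|S^2\|_F^2\le s$. Hence
\begin{equation}\label{eq:four}
|Z(S)|+\big|\|S\xi\|^2-s\big|\le C(\sqrt{sw}+w),\qquad\|\Pi\xi\|^2+\|\Pi S\xi\|^2\le Cw .
\end{equation}
The bias $b=G(f-Tu)$ lies in the range of $\Pi$, and $F-f=S\xi-b$. Therefore
\[
L=\|b\|^2-2\langle b,\Pi S\xi\rangle+\|S\xi\|^2\ge\tfrac12(\|b\|^2+s)-Cw .
\]
In other words, $R\le2L+C_1w$ with some $C_1\ge1$.

It remains to replace $w$ by $z$. From $\log v\le v/C_1+\log C_1$ and $z\ge r\log2$ we get
\[
w=z+r\log\frac{2r+s}{2r+L}\le Cz+\frac{s}{2C_1}.
\]
As $s\le R$, this proves \eqref{eq:RL}. Inserting $s\le4L+Cz$ into the same identity gives $w\le z+r\log(4+Cz/r)\le Cz$. Finally,
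\[
U-\|\xi\|^2-L=2\langle b,\Pi\xi\rangle-2Z(S).
\]
By \eqref{eq:four} its absolute value is at most $C(\sqrt{Rw}+w)$, and \eqref{eq:UL} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma=1$, and work on the event of Proposition~\ref{prop:uniform}. The right-hand side of \eqref{eq:UL} is at most $\varepsilon L/6+C_2z/\varepsilon$, with $C_2\ge1$. We use
\[
r\log(2r+L)\le r\log(r/\eta)+\eta(2r+L),\qquad\eta=\varepsilon^2/(6C_2).
\]
With $\zeta=r\log(2r/\varepsilon)+x$, this shows that every candidate satisfies
\begin{equation}\label{eq:rel}
\big|U-\|\xi\|^2-L\big|\le\frac\varepsilon3L+\frac{C_0}\varepsilon\big(\zeta+\omega(u)\big).
\end{equation}
Write $\hat L$ and $L$ for the losses of the two candidates in (b). Then
\[
\Big(1-\frac\varepsilon3\Big)\hat L-\frac{C_0\zeta}\varepsilon\le U_\varepsilon(\hat u,\hat\theta)-\|\xi\|^2\le\Big(1+\frac\varepsilon3\Big)L+\frac{C_0}\varepsilon\big(\zeta+2\omega(u)\big)+1 .
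\]
Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, this proves (b).

For (a), put $z=z(\theta)$. Part (b) with $\varepsilon=1$ gives $\hat L\le2L+Cz$, and hence $z(\hat\theta)\le z+r\log(2+Cz/r)\le Cz$. We may assume $\hat L\ge\max\{L,z\}$, since otherwise there is nothing to prove. Applying \eqref{eq:UL} to $\hat\theta$ and to $\theta$ then yields $\hat L-L\le C\sqrt{\hat Lz}$. Division by $\sqrt{\hat L}+\sqrt L$ completes the proof.
\end{proof}

\subsection{Asymptotic optimality and unknown noise level}

In this subsection $u=0$. Let $L_*=\inf_\theta L(\theta)$ and $R_*=\inf_\theta\EE L(\theta)$, so that $\EE L_*\le R_*$.

\begin{corollary}\label{cor:risk}
Let $\hat\theta$ be measurable with $U(\hat\theta)\le\inf_\theta U(\theta)+\sigma^2$. Then \eqref{eq:intro} holds, and
\[
\sqrt{\EE L(\hat\theta)}\le\sqrt{\EE L_*}+C\sigma\sqrt{r\log(2r+\EE L_*/\sigma^2)}.
\]
Along any sequence of problems with bounded $\kappa$ and $R_*/(\sigma^2r\log2r)\to\infty$, we have $L(\hat\theta)/L_*\to1$ in probability.
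\end{corollary}

\begin{proof}
Let $\sigma=1$. Taking the infimum in Theorem~\ref{thm:main}(a) gives \eqref{eq:intro}. Consequently, the positive part of $\sqrt{L(\hat\theta)}-\sqrt{L_*}-C\sqrt{r\log(2r+L_*)}$ has second moment at most $C$. The inequalities of Minkowski and Jensen give the bound in expectation.

By \eqref{eq:RL}, $R_*\le4L_*+C(r\log(2r+L_*)+x)$ with probability at least $1-e^{-x}$. Under the last assumption we therefore have $L_*/(r\log2r)\to\infty$ in probability, and \eqref{eq:intro} gives the limit.
\end{proof}

When $\sigma$ is unknown, one uses $\GCV(\theta)=\|y-F(\theta)\|^2/(1-m^{-1}\tr S_\theta)^2$. As in the one-parameter theory \cite{CW79,Li86}, a condition on $(\tr S_\theta)^2/(m\tr S_\theta^2)$ enters. It can be checked without the data.

\begin{corollary}\label{cor:gcv}
Let $x\ge1$ and $0<\varepsilon\le c$, with $c$ sufficiently small. Put $\Theta=\{\theta:(\tr S_\theta)^2\le\varepsilon m\tr S_\theta^2\}$. With probability at least $1-2e^{-x}$, all $\hat\theta,\theta\in\Theta$ with $\GCV(\hat\theta)\le\GCV(\theta)$ satisfy
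\[
L(\hat\theta)\le(1+C\varepsilon)L(\theta)+\frac{C\sigma^2}\varepsilon\Big(r\log\frac{2r}\varepsilon+x\Big).
\]
\end{corollary}

\begin{proof}
Let $\sigma=1$, $\theta\in\Theta$ and $a=m^{-1}\tr S_\theta$. Since $\tr S_\theta^2\le\tr S_\theta$, we have $a\le\varepsilon$. A direct calculation gives
\[
(1-a)^2\big(\GCV-\|\xi\|^2\big)=\big(U-\|\xi\|^2\big)+\big(\|\xi\|^2-m\big)(2a-a^2)-ma^2 .
\]
By \eqref{eq:HW}, $|\|\xi\|^2-m|\le C(\sqrt{mx}+x)$ with probability at least $1-e^{-x}$. The last two terms are then bounded in absolute value by $C(ma^2+x)$. By \eqref{eq:RL}, $ma^2\le\varepsilon\|S_\theta\|_F^2\le C\varepsilon(L+\zeta)$. Together with \eqref{eq:rel} this gives $|\GCV-\|\xi\|^2-L|\le C\varepsilon L+C\zeta/\varepsilon$ on $\Theta$, and the claim follows.
\end{proof}

\subsection{Non-quadratic convex penalties}

Now let the spaces $\mathcal K_j$ be finite-dimensional, with arbitrary norms $N_j$, and let $1\le q_j\le\bar q$. For $\beta\in(0,\infty)^r$ let $F_\beta(y)=\sum_jT_jv_j$ be the fit at a minimizer of
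\[
\Big\|\sum_jT_jv_j-y\Big\|^2+\sum_j\beta_jN_j(v_j)^{q_j}.
\]
For example, the penalty $\alpha\|u\|_{\ell_1}+\beta\|v\|_{\ell_\infty}$ has $r=2$ and $\bar q=1$. The map $F_\beta$ is the proximal map of a convex function, and $F_\beta(0)=0$. Hence it is $1$-Lipschitz, and almost everywhere its derivative is symmetric with spectrum in $[0,1]$.

Selection by Stein's risk estimate within a finite family of Lipschitz estimators is studied in \cite{BZ21}. We combine Lemma~\ref{lem:rational} with a Gaussian change of variables, the finite-dimensional case of Ramer's formula \cite{Ra74}.

\begin{theorem}\label{thm:convex}
Let $\xi$ be standard Gaussian and $Y\ge1$. There is a finite set $\mathcal B$ of parameters, independent of $y$ and $f$, with the following property. Let $0<\varepsilon\le1$, and let $\hat\beta$ minimize $\|y-F_\beta\|^2+(2+\varepsilon/4)\sigma^2\dv F_\beta$ over $\mathcal B$. If $\|f\|\le Y\sigma$, then for every $\beta\in(0,\infty)^r$
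\[
\EE\|F_{\hat\beta}-f\|^2\le(1+\varepsilon)\,\EE\|F_\beta-f\|^2+\varepsilon\sigma^2\,\EE\dv F_\beta+\frac{C\sigma^2}\varepsilon\,r\log(2\bar qmrY).
\]
\end{theorem}

\begin{proof}
By homogeneity we assume $\sigma=1$.

\emph{Construction of $\mathcal B$.} Passing to $\mathcal K_j/\ker T_j$ with the quotient norm, we may assume $\dim\mathcal K_j\le m$. By John's theorem there are coordinates in which $\|w\|\le N_j(w)\le\sqrt m\|w\|$. Substitute $v_j=t_jw_j$ with $t_j=\beta_j^{-1/q_j}$, and put $w_0=y-F_\beta(y)$. Then $(w_0,\dots,w_r)$ minimizes the parameter-free function
\[
\Psi=\|w_0\|^2+\sum_{j\ge1}N_j(w_j)^{q_j}\quad\text{on}\quad(y,0,\dots,0)+\ker A_t,\qquad A_t=[I,\ t_1T_1,\dots,t_rT_r].
\]
The projection $A_t^*(A_tA_t^*)^{-1}A_t$ has Frobenius norm $\sqrt m$ and is rational in $t$ of degree at most $2m$. By Lemma~\ref{lem:rational} these projections have a $\delta$-net with at most $(Cm^{3/2}/\delta)^{2r}$ elements. Let $\mathcal B$ be a corresponding set of parameters, and let $\beta'\in\mathcal B$ be the net point for $\beta$.

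Suppose that $\|y\|\le Y_1=2Y+2m$. A minimizer for $\beta$ has $\Psi\le Y_1^2$, so it lies within $3rY_1^2$ of $(y,0,\dots,0)$. It can therefore be moved into the affine space of $\beta'$ by a displacement of length at most $\eta=3rY_1^2\delta$. If $\eta\le1/(\bar q\sqrt m)$, the mean value theorem shows that this increases $\Psi$ by at most $\gamma=6r\bar q\sqrt m\,Y_1^2\eta$. By symmetry the two minimal values differ by at most $\gamma$, so the moved point is $2\gamma$-optimal for $\beta'$. Strong convexity in $w_0$ gives
\[
\|F_\beta(y)-F_{\beta'}(y)\|\le\eta+\sqrt{2\gamma}.
\]
We take $\delta=(2\bar qmrY)^{-C}$, so that the right-hand side is at most $m^{-1/2}$. Then $\log\#\mathcal B\le Cr\log(2\bar qmrY)$.

If $\|y\|>Y_1$, then $\|\xi\|>Y+2m$, and the two fits differ by at most $2\|y\|\le4\|\xi\|$. Since $\EE\|\xi\|^8\le Cm^4$, we obtain altogether
\begin{equation}\label{eq:close}
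\EE\|F_\beta-F_{\beta'}\|^2\le C/m,\qquad|\EE\dv F_\beta-\EE\dv F_{\beta'}|=|\EE\langle\xi,F_\beta-F_{\beta'}\rangle|\le C .
\end{equation}

\emph{Selection within $\mathcal B$.} For a fixed parameter let $g(\xi)=F(f+\xi)-f$, $L=\|g\|^2$, $d=\dv g$ and $W=\langle\xi,g\rangle-d$. For $|\tau|\le1/2$ the map $\xi\mapsto\xi-\tau g(\xi)$ is a bi-Lipschitz bijection of $\RR^m$. Hence
\[
\EE\big[\det(I-\tau\nabla g)\exp\big(\tau\langle\xi,g\rangle-\tau^2L/2\big)\big]=1 .
\]
Since $\log(1-\tau\lambda)\ge-\tau\lambda-\tau^2\lambda$ for $\lambda\in[0,1]$, it follows that $\EE\exp(\tau W-\tau^2(L+d))\le1$.

Now let $\tau=\varepsilon/8$ and $X=\max_{\mathcal B}\big(\tau|W|-\tau^2(L+d)\big)$. By Jensen's inequality $\EE X\le\log(2\#\mathcal B)$. The selection criterion equals $\|\xi\|^2+L-2W+2\tau d$. Comparing its values at $\hat\beta$ and $\beta'$ gives
\[
(1-2\tau)L_{\hat\beta}\le(1+2\tau)L_{\beta'}+4\tau d_{\beta'}+4X/\tau .
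\]
We take expectations and use $4\tau/(1-2\tau)\le2\varepsilon/3$. By \eqref{eq:close}, $\EE L_{\beta'}\le(1+\varepsilon/5)\EE L_\beta+C/\varepsilon$ and $\EE d_{\beta'}\le\EE d_\beta+C$. The theorem follows.
\end{proof}

\section{Sharpness and realization}\label{sec:sharp}

\subsection{Comparison with the one-parameter case}

We return to quadratic penalties with $u=0$, and suppose that $R_*\le t\sigma^2$ with $t\ge1$. For $r=1$, Kneip's theorem \cite{Kn94} bounds the excess risk $\EE L(\hat\theta)-R_*$ by $C\sigma^2\sqrt t$. For $r\ge2$ and $t\ge r^2$, Corollary~\ref{cor:risk} bounds it by $C\sigma^2\sqrt{tr\log t}$. The next theorem shows that, for $t\ge Cr^2$, no rule improves this order. In particular, the logarithm is unavoidable from the second parameter on.

\begin{theorem}\label{thm:lower}
Let $\xi$ be standard Gaussian, $r\ge2$ and $t\ge Cr$. There are a dimension $m$, positive semidefinite matrices $K_1,\dots,K_r$ and a finite set $\mathcal F\subset\RR^m$ such that $R_*(f)\le t\sigma^2$ for all $f\in\mathcal F$, while every measurable rule $\hat\theta=\hat\theta(y)\in[0,\infty)^r$ satisfies
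\[
\max_{f\in\mathcal F}\big(\EE L(\hat\theta)-R_*(f)\big)\ge c\,\sigma^2\sqrt{tr\log(t/r)} .
\]
\end{theorem}

\begin{proof}
Let $\sigma=1$. We build a two-parameter problem whose fit follows a prescribed polygon, and then take a direct sum of copies. Put
\[
\rho=\sqrt{t/r},\qquad P=\lfloor\sqrt\rho\rfloor,\qquad\mu^2=\tfrac12\log P,\qquad d=2P-2,\qquad\delta=1/\rho .
\]
By assumption, $\rho$ exceeds a large absolute constant.

\emph{The polygon.} Consider the polygonal path in $\RR^P$ whose vertices $a_0,\dots,a_d$ are
\[
\rho e_1,\quad\rho(e_1+e_2),\quad\rho e_2,\quad\rho(e_2+e_3),\quad\dots,\quad\rho e_P .
\]
Every point on it has a coordinate equal to $\rho$. Let $A$ be the matrix with columns $a_i-a_{i-1}$, let $W=\diag(B^{-1},\dots,B^{-d})$, and put
\[
\gamma(\lambda)=a_0+A(I+\lambda W)^{-1}\lambda W\mathbf 1,\qquad\lambda\ge0,
\]
where $\mathbf 1=(1,\dots,1)^T$. The numbers $\lambda B^{-i}$ decrease in $i$, and at most one of them lies in $(B^{-1/2},B^{1/2})$. We can therefore fix $B$ so large that the curve $\gamma$ stays within $\delta$ of the path, and $\|\gamma(B^{i+1/2})-a_i\|\le\delta$ for $0\le i\le d$.

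\emph{One block.} On $\RR^d\oplus\RR^P\oplus\RR^D$, with $D$ and $M$ to be chosen large, define
\[
K_1=I_d\oplus0\oplus0,\qquad
K_2=\begin{pmatrix}W&WA^*/M\\AW/M&AWA^*/M^2\end{pmatrix}\oplus M^{-7/4}I_D .
\]
Both matrices are positive semidefinite. The signals are
\[
f=(M\mathbf 1,\ \mu e_\iota-a_0,\ 0),\qquad\iota=1,\dots,P.
\]
On vectors, the subscripts $1,2,3$ refer to the three summands. The constants in $O(\cdot)$ are independent of $M$, $\theta$ and $\xi$.

Let $z=G_\theta y=y-F$ and $w=\theta_2W(z_1+A^*z_2/M)$. The equations for $z$ give $(1+\theta_1)z_1+w=y_1$ and $F_2=Aw/M$. With $\lambda=\theta_2/(1+\theta_1)$, elimination of $z_1$ yields
\[
w=(I+\lambda W)^{-1}W\big(\lambda y_1+\theta_2A^*z_2/M\big).
\]
Thus $F_2=g+H(y_2-F_2)$, where
\[
g=\gamma(\lambda)-a_0+O(\|\xi\|/M),\qquad H=\theta_2M^{-2}A(I+\lambda W)^{-1}WA^*\succeq0 .
\]
Equivalently, $F_2-g=(I+H)^{-1}H(y_2-g)$. It follows that
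\begin{equation}\label{eq:curve}
F_2+a_0=\gamma(\lambda)+O\big(M^{-1/4}(1+\|\xi\|)\big)\qquad\text{whenever }\theta_2\le M^{7/4}.
\end{equation}
If instead $\theta_2>M^{7/4}$, then $\|F_3\|\ge\|\xi_3\|/2$.

\emph{The oracle.} Choose $\lambda=B^{i+1/2}$, where $a_i=\rho e_\iota$, and set $\theta_2=M^{3/2}$, $\theta_1=\theta_2/\lambda-1$. For large $M$ we have $\theta_1\ge0$, and
\[
z_1=\frac{y_1-w}{1+\theta_1}=O\big(M^{-1/2}(1+\|\xi\|)\big),\qquad F_3=O(M^{-1/4}\|\xi\|).
\]
Since $F_1-f_1=\xi_1-z_1$, formula \eqref{eq:curve} shows that the risk is at most $d+(\rho-\mu+\delta)^2+o(1)$ as $M\to\infty$.

Now take the direct sum of $\nu=\lfloor r/2\rfloor$ blocks, each with its own two parameters and its own index $\iota$. If $r$ is odd, put $K_r=0$. Let $\mathcal F$ consist of the $P^\nu$ resulting signals. For large $M$,
\begin{equation}\label{eq:oracle}
R_*(f)\le\nu\big((\rho-\mu)^2+d+4\big)\le t\qquad(f\in\mathcal F).
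\end{equation}

\emph{An arbitrary rule.} Let $\mathcal E$ be the event that $\|\xi\|\le M^{1/8}$ and that $\|\xi_3\|^2\ge4t$ in every block. Choose first $D$ and then $M$ so large that $\mathbb P(\mathcal E^c)\le1/t$, and that the error term in \eqref{eq:curve} is at most $\delta$ on $\mathcal E$. In each block let $\hat\iota$ be the first index of a largest coordinate of $F_2+a_0$, evaluated at $\hat\theta$. We claim that on $\mathcal E$
\[
L(\hat\theta)\ge X:=\sum_{\text{blocks}}\big((\rho-\mu)^2-4+\rho\mu\,1_{\{\hat\iota\ne\iota\}}\big).
\]
Note that $(\rho-\mu)^2+\rho\mu\le\rho^2$, so $X\le t$. If $\hat\theta_2>M^{7/4}$ in some block, then $L(\hat\theta)\ge t$ and the claim holds. Otherwise, in each block the coordinate $\hat\iota$ of $F_2+a_0$ is at least $\rho-2\delta$. Since $F_2-f_2=F_2+a_0-\mu e_\iota$, this coordinate contributes at least $(\rho-\mu)^2-4$ to the loss if $\hat\iota=\iota$, and at least $\rho^2-4$ if not. This proves the claim.

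Let $f$ be uniformly distributed on $\mathcal F$. In each block the mutual information between $\iota$ and $y$ is at most $\mu^2/2$. Fano's inequality gives
\begin{equation}\label{eq:fano}
\mathbb P(\hat\iota\ne\iota)\ge1-\frac{\mu^2/2+\log2}{\log P}\ge\frac12\qquad(P\ge16).
\end{equation}
Moreover, $\EE L(\hat\theta)\ge\EE X-t\,\mathbb P(\mathcal E^c)\ge\EE X-1$. By \eqref{eq:oracle}, the average excess risk is at least $\nu(\rho\mu/2-d-9)$. Since $d\le2\sqrt\rho$, this is at least $\nu\rho\mu/4\ge c\sqrt{tr\log(t/r)}$.
\end{proof}

\subsection{Reduction to a finite grid}

The parameters range over an unbounded set on which $U$ need not be convex. The degrees of freedom of the individual components,
\[
d_j(\theta)=\tr(\theta_jK_jG_\theta)\ge0,\qquad\sum_jd_j(\theta)=\tr S_\theta\le m,
\]
provide bounded coordinates in which the regularization operator is Lipschitz continuous.

\begin{propos}\label{prop:lip}
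For all $\theta,\theta'\in[0,\infty)^r$ we have $\|S_\theta-S_{\theta'}\|_*\le\sum_j|d_j(\theta)-d_j(\theta')|$.
\end{propos}

\begin{proof}
By continuity we may assume that all parameters are positive. Join the two points by a path on which each $\log\theta_j$ has constant velocity $h_j$. Along it put
\[
w_j=\tr(G\theta_jK_jG)\ge0,\qquad w_{ij}=\tr(\theta_iK_iG\,\theta_jK_jG)=w_{ji}\ge0 .
\]
Then $d_j=w_j+\sum_iw_{ij}$ and $\dot S=\sum_jh_jG\theta_jK_jG$. Hence $\dot d_j=h_jw_j+\sum_i(h_j-h_i)w_{ij}$, and
\[
\sum_j\sgn(h_j)\,\dot d_j=\sum_j|h_j|w_j+\frac12\sum_{i,j}(\sgn h_j-\sgn h_i)(h_j-h_i)w_{ij}\ge\|\dot S\|_* .
\]
Integration along the path gives the result.
\end{proof}

It follows that $|U(\theta)-U(\theta')|\le2(\|y\|^2+\sigma^2)\|d(\theta)-d(\theta')\|_{\ell_1}$. With $\delta=\sigma^2/(2\|y\|^2+2\sigma^2)$, a $\delta$-net in these coordinates therefore contains a point admissible in Corollary~\ref{cor:risk}. By a volume comparison, there is such a net with at most $(1+2m/\delta)^r$ elements. Its size affects the computation only and does not enter the error bounds.

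\subsection{Resulting guideline}

When the aim is an accurate fit under independent noise of constant variance, our results support the following procedure.
\begin{enumerate}
\item Attach each quadratic penalty to its own component, as in \eqref{eq:J}. For functionals such as \eqref{eq:sum}, the performance at the best parameters may be unattainable.
\item Minimize $U$ over all parameters, without limiting the range or the resolution of the search. If $\sigma$ is unknown, minimize $\GCV$ over the set in Corollary~\ref{cor:gcv}.
\item If a sparse component is present and $\sigma$ is known, generate candidates by any algorithm and for any exponents $p$, and compare them by $U_\varepsilon$. We have not optimized the constant $C_0$.
\end{enumerate}

\appendix
\section{Calculation for the diagonal example}\label{app}

Let $\sigma=1$, let $\xi$ be standard Gaussian, and consider the signals $f=\mu e_\iota$ with $\mu^2=\frac12\log m$ and $\iota=1,\dots,m$. The minimizer of \eqref{eq:sum} is
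\[
w_i=\frac{y_i}{1+\beta_1B^i+\beta_2B^{-i}} .
\]
Take $\beta_1=B^{-\iota-1/2}$ and $\beta_2=B^{\iota-1/2}$. The factor multiplying $y_\iota$ is $(1+2B^{-1/2})^{-1}$, and all other factors are at most $B^{-1/2}$. As $B=4m$, the risk is at most $1+4\mu^2/B+m/B\le2$.

Given any estimator of $f$, let $\hat\iota$ be the index of a nearest signal. The signals are at mutual distance $\sqrt2\mu$, so the loss is at least $\mu^2/2$ whenever $\hat\iota\ne\iota$. For uniformly distributed $\iota$ this happens with probability at least $1/2$, by \eqref{eq:fano} with $P=m$. Hence the risk is at least $\mu^2/4=\frac18\log m$ for some $\iota$.

\end{document}
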